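# The Price of Discovering Exogenous Rewards in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Subtracting an exogenous reward preserves the optimal policies of an MDP and can remove most of its reward noise. When the exogenous state must be discovered, however, a small error in the decomposition can be multiplied by the size of the exogenous reward. We determine when this loss is avoidable. For every finite family of candidate decompositions, the answer is governed by one number $L$, the length of the longest path in a bipartite graph formed by two candidates. However large the exogenous reward, comparing two policies to accuracy $\epsilon$ over horizon $H$ takes order $L^2H^2/\epsilon^2$ episodes when the endogenous reward is bounded, and order $L^2H^4/\epsilon^4$ when only its second moment is bounded. Both rates are optimal. When the candidates are subsets of the state variables, we give an online algorithm whose $\sqrt T$ regret is independent of the scale of the exogenous reward. The price is a constant factor if the next endogenous and exogenous states are conditionally independent, and a factor proportional to the number of endogenous states otherwise. When the candidates are linear projections of $\mathbb R^d$, independence of scale is impossible. A linear exogenous reward with noise level $\sigma$ then costs $\Theta(d^2\sigma^2/\epsilon^2)$ episodes, but this cost is only added to the cost of exploration. No result assumes faithfulness or a minimum effect size.

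## 1 Introduction

Consider an agent that controls the cooling of a data center and is charged for the electricity used by the whole building. Most of the bill comes from the computing load and the weather, which the agent cannot influence. A good policy and a poor one may differ by far less than the daily fluctuation of the bill.

Trimponias and Dietterich (2023) propose a remedy: discover the exogenous part $X$ of the state, regress the reward on $X$, and learn from the residual. In their experiments this often matches an oracle that is given the endogenous reward. Their analysis assumes unlimited data, and they leave open how many samples the approach needs.

The question is whether discovery can pay for itself. Suppose the exogenous reward has magnitude $B$, and we accept a candidate $X$ whose distribution the policy can shift by $\eta$ in total variation. Subtracting a function of this candidate can distort the comparison of two policies by $B\eta$. Certifying $\eta\le\epsilon/B$ takes about $B^2/\epsilon^2$ episodes. That is what it would cost to ignore the structure and average the noise away.

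We show that this argument is sometimes tight and sometimes wrong by an arbitrarily large factor. If two candidates both explain the reward, their exogenous rewards nearly agree. It may then be possible to cancel the large part of both, leaving a small reward that is valid if *either* candidate is exogenous. The learner never has to identify the right candidate. The size of what remains is controlled by a quantity $L$ that we call the interlacing length. Table 1 lists the consequences.

| Candidate decompositions | Cost of an arbitrarily large exogenous reward |
|---|---|
| Any finite family, bounded endogenous reward | $\Theta(L^2H^2/\epsilon^2)$ episodes to compare two policies |
| Any finite family, bounded second moment | $\Theta(L^2H^4/\epsilon^4)$ episodes to compare two policies |
| Subsets of variables, $m$ endogenous states | Factor $\Theta(m)$ in the regret bound |
| Subsets of variables, no edge $X'\to E'$ | Factor $O(1)$ in the regret bound |
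| Linear projections of $\mathbb R^d$, linear exogenous reward | $\Theta(d^2\sigma^2/\epsilon^2)$ additional episodes |

*Table 1: Summary of results. The first two rows omit logarithms and a lower-order regression term. In both, the oracle needs $O(H^2/\epsilon^2)$ episodes.*

Section 2 reviews earlier work. Section 3 proves the cancellation lemma and derives a simulation lemma in which the scale of the exogenous reward does not appear. Section 4 treats arbitrary finite families with no model of the dynamics. Section 5 gives the regret bound, and Section 6 treats linear unmixing. We contribute:

- a characterization of the finite families for which discovery can be made independent of the exogenous scale, with matching upper and lower bounds;
- an online algorithm for variable selection whose regret is independent of that scale; and
- the exact order of the cost of exogenous noise under linear unmixing with linear exogenous rewards.

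## 2 Prior Work

Dietterich, Trimponias and Chen (2018) introduce the additive decomposition and compare return variances when the decomposition is given. Trimponias and Dietterich (2023) develop its variable selection and linear unmixing formulations. We know of no earlier finite-sample guarantee that is independent of the exogenous reward when the decomposition is unknown.

Efroni et al. (2022a,b) learn efficiently with an unknown decomposition, but their rewards do not depend on the exogenous state. Sinclair et al. (2023), Wan et al. (2024), Liang et al. (2026), Maran et al. (2026) and Pla et al. (2026) let exogenous variables affect rewards and dynamics, but tell the learner which variables these are. The baselines of Mao et al. (2019) also use known exogenous inputs. Mesnard et al. (2021) learn hindsight baselines, which are unbiased when the learned statistic is independent of the action.

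In A/B testing, Lin and Crespo (2024) use hypothesis tests to select covariates unaffected by the treatment. They observe that an undetected imbalance is multiplied by its regression coefficient, and they give asymptotic guarantees. Our bounds are uniform, so they cover effects too weak to detect.

We borrow several tools. The max–min combination of pairwise estimates in Section 4 is that of Juditsky and Nemirovski (2018), who build on Cai and Low (2004). Our paths are the "lightning bolts" used to study sums of functions of separate variables (Diliberto and Straus, 1951; Marshall and O'Farrell, 1983). Section 5 uses the coverability argument of Xie et al. (2023), and optimism about value differences as in preference-based RL (Wang et al., 2023). Section 6 uses barycentric spanners (Awerbuch and Kleinberg, 2008), optimal design under misspecification (Lattimore et al., 2020), and a hypercube lower bound of the kind familiar from linear bandits (Dani et al., 2008).

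## 3 Definitions and Structural Properties of Competing Decompositions

We study episodic MDPs with horizon $H$, a fixed start state, and possibly time-dependent dynamics. Given $(S_h,A_h)$, the reward $R_h$ and next state $S_{h+1}$ are drawn independently. The value of a policy is $J(\pi)=\mathbb E^\pi\sum_hR_h$, which we assume finite. We write $[y]_\tau$ for $y$ clipped to $[-\tau,\tau]$. Spaces are standard Borel, and function classes satisfy the usual measurability conventions. Maxima that are not attained may be approximated to arbitrary accuracy.

**Definition 1 (Decomposable MDP).** A map $\xi$ on the state space $\mathcal S$ is *exogenous* if, for each $h$, the law of $\xi(S_{h+1})$ given $(S_h,A_h)$ depends only on $\xi(S_h)$. The MDP is *$\xi$-decomposable* with exogenous rewards $f_h$ and endogenous rewards $G_h$ if $\xi$ is exogenous and
$$R_h=f_h(\xi(S_h))+G_h .$$
The decomposition is *bounded* if $G_h\in[0,1]$. We write $g_h(s,a)$ and $r_h(s,a)$ for the conditional means of $G_h$ and $R_h$.

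No bound is placed on $f_h$. The endogenous reward, the endogenous dynamics and the policy may all depend on the exogenous state. By induction on $h$, the law of $\xi(S_h)$ is the same under every policy. Adding a function of $\xi(S_h)$ to the reward therefore shifts all values by one constant.

In *variable selection*, $\mathcal S$ is a product and $\xi(s)=s[\mathcal I]$ is a coordinate projection. We then write $X=S[\mathcal I]$ and $E=S[\mathcal I^c]$. The MDP has *no synchronic edge* if $E_{h+1}$ and $X_{h+1}$ are independent given $(S_h,A_h)$.

### 3.1 Interlacing Length

**Definition 2 (Interlacing Length).** Given maps $\xi$ and $\zeta$, form a bipartite multigraph with the values of $\xi$ on one side and the values of $\zeta$ on the other. Each state $s$ is an edge joining $\xi(s)$ to $\zeta(s)$. Let $L(\xi,\zeta)$ be the supremum of the number of edges in a path with no repeated vertex. For a family $\Xi$, let $L(\Xi)=\sup_{\xi,\zeta\in\Xi}L(\xi,\zeta)$.

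**Lemma 1 (Coordinate Projections).** Let $\xi^*$ be a coordinate projection whose omitted variables take $m$ joint values. Then $L(\xi^*,\xi)\le2m$ for every coordinate projection $\xi$. If $\xi$ omits a disjoint block that also takes $m$ values, then $L(\xi^*,\xi)=2m-1$.

*Proof.* Let the index sets be $\mathcal I^*$ and $\mathcal I$. Along a path, $s[\mathcal I^*\cap\mathcal I]$ is constant. The $\xi$-vertices of the path are therefore distinguished by $s[\mathcal I\setminus\mathcal I^*]$, so there are at most $m$ of them. Each lies on at most two edges of the path. In the second case every component is the complete bipartite graph $K_{m,m}$. ∎

In contrast, two nonparallel linear functionals on $\mathbb R^2$ give an infinite complete bipartite graph, so $L=\infty$.

**Lemma 2 (Cancellation).** Let $L=L(\xi,\zeta)<\infty$ and $\tau>0$. For any real functions $f$ and $f'$, there are functions $u,u'$ with values in $[0,L\tau]$ such that, for every state $s$,
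$$|u(\xi(s))-u'(\zeta(s))|\le|f(\xi(s))-f'(\zeta(s))|, \tag{1}$$
and, whenever the right side of (1) is at most $\tau$,
$$u(\xi(s))-u'(\zeta(s))=f(\xi(s))-f'(\zeta(s)). \tag{2}$$

*Proof.* Label the vertices by the function $F$ that equals $f$ on one side and $f'$ on the other. Give an edge traversed from $a$ to $b$ the weight
$$w(a,b)=\begin{cases}F(b)-F(a)&\text{if }|F(b)-F(a)|\le\tau,\\ |F(b)-F(a)|&\text{otherwise.}\end{cases}$$
Every weight is at least $-\tau$. Since $w(a,b)\ge F(b)-F(a)$, every closed walk has nonnegative weight.

Let $U(b)$ be the infimum of the weights of walks ending at $b$, including the empty walk. Deleting closed subwalks does not increase the weight and leaves at most $L$ edges. Hence $-L\tau\le U\le0$. As an infimum over finite tuples of states, $U$ is universally measurable.

Extending a walk by one edge gives $U(b)-U(a)\le w(a,b)$. Applying this in both directions gives (1) and (2). Take $u$ and $u'$ to be the restrictions of $U+L\tau$ to the two sides. ∎

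### 3.2 A Scale-Free Simulation Lemma

For MDPs $M$ and $M'$ with the same start state, define
$$\rho_h^{M,M'}(s,a)=\max\Big\{\mathrm{TV}\big(P_h^M(\cdot|s,a),P_h^{M'}(\cdot|s,a)\big),\ \min\{1,|r^M_h-r^{M'}_h|(s,a)\}\Big\},$$
$$\mathsf d_\pi(M,M')=\sum_h\mathbb E^{M,\pi}\rho_h^{M,M'}(S_h,A_h).$$
The usual simulation lemma bounds the error in a value by $H\mathsf d_\pi$ times the range of the reward. The next theorem removes that range, at the expense of a constant that does not affect the choice of policy.

**Theorem 1 (Scale-Free Simulation).** Let $M^*$ and $M$ have bounded decompositions with maps $\xi^*$ and $\xi$. There is a constant $\kappa$ such that, for every policy $\pi$,
$$|J^M(\pi)-J^{M^*}(\pi)-\kappa|\le\Lambda H\,\mathsf d_\pi(M^*,M),$$
where

(a) $\Lambda=2L(\xi^*,\xi)+1$ whenever this is finite; and

(b) $\Lambda=3$ if both maps are coordinate projections and $M^*$ has no synchronic edge.

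*Proof.* Starred quantities belong to $M^*$ and unstarred ones to $M$. Fix $\pi$ and put $e_h=\mathbb E^*\rho_h$. Couple the two trajectories until their first disagreement. This gives
$$\mathrm{TV}\big(\mathrm{Law}^*(S_h,A_h),\mathrm{Law}(S_h,A_h)\big)\le\textstyle\sum_{i<h}e_i. \tag{3}$$

(a) Apply Lemma 2 to $f_h$ and $f_h^*$ with $\tau=2$, obtaining $u_h$ and $u_h^*$. Put
$$\tilde r_h=g_h+u_h\circ\xi,\qquad \tilde r_h^*=g_h^*+u_h^*\circ\xi^* .$$
Both take values in $[0,\Lambda]$. In its own MDP, each gives the original values up to a constant.

If $|r_h-r_h^*|\le1$ at $(s,a)$, then $|f_h(\xi(s))-f_h^*(\xi^*(s))|\le2$, and (2) gives $\tilde r_h-\tilde r_h^*=r_h-r_h^*$. Otherwise $\rho_h=1$. In both cases $|\tilde r_h-\tilde r_h^*|\le\Lambda\rho_h$. With (3), this yields $|\mathbb E\tilde r_h-\mathbb E^*\tilde r_h^*|\le\Lambda\sum_{i\le h}e_i$. Sum over $h$.

(b) We first show that the union $Y=S[\mathcal I^*\cup\mathcal I]$ is nearly exogenous in $M^*$. Write $Y=(X^*,V)$ with $V=S[\mathcal I\setminus\mathcal I^*]$. Since $M^*$ has no synchronic edge, its law for the next $Y$ is the product
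$$P^*_{h,X^*}(\cdot\mid s[\mathcal I^*])\otimes P^*_{h,V}(\cdot\mid s,a).$$
Replace the second factor by the corresponding marginal of $M$. This changes the law by at most $\rho_h(s,a)$ in total variation. The new factor depends only on $s[\mathcal I]$, so the result is a kernel $Q_h$ that depends only on the current $Y$.

Let $q_h$ be the law at time $h$ of the Markov chain with kernels $Q_h$ and the given start. It does not depend on $\pi$. Markov kernels contract total variation, so induction gives
$$\mathrm{TV}(\mathrm{Law}^*(Y_h),q_h)\le\textstyle\sum_{i<h}e_i. \tag{4}$$

Now $\varphi_h=[f_h^*\circ\xi^*-f_h\circ\xi]_1$ is a function of $Y$. Because $g_h-g_h^*\in[-1,1]$ and clipping is 1-Lipschitz,
$$|g_h-g_h^*-\varphi_h|\le\min\{2,|r_h-r_h^*|\}\le2\rho_h .$$
Combining this with (3) and (4),
$$\Big|\mathbb Eg_h-\mathbb E^*g_h^*-\int\varphi_h\,dq_h\Big|\le\sum_{i<h}e_i+2e_h+2\sum_{i<h}e_i\le3\,\mathsf d_\pi(M^*,M).$$
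The integral does not depend on $\pi$. Sum over $h$. ∎

Inequality (4) is a quantitative form of the union theorem of Trimponias and Dietterich (2023). The condition on synchronic edges is needed for it. If $U$ is a fair bit, then $U$ and $U\oplus A$ are each independent of the action $A$, while the pair is not. Part (a) holds without any union property.

## 4 Comparing Policies under an Unknown Decomposition

In this section the learner has no model of the dynamics. It knows a finite family $\Xi$ with $L=L(\Xi)$. For each $\xi\in\Xi$ it knows a class $\mathcal F_\xi$ of pseudo-dimension at most $D\ge1$. The MDP is $\xi^*$-decomposable for some unknown $\xi^*\in\Xi$, with $f_h\in\mathcal F_{\xi^*}$. Linear functions and ReLU networks of fixed architecture have finite pseudo-dimension with no bound on their weights.

We use the following standard facts.

**Fact 1** (Haussler, 1992; Li et al., 2001; Anthony and Bartlett, 1999). Let a class of $[0,1]$-valued functions have pseudo-dimension at most $D$, and let $\nu\in(0,1]$.

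(i) With $n\ge c\nu^{-1}(D\log(2/\nu)+\log(2/\delta))$ i.i.d. samples, where $c$ is universal, with probability $1-\delta$ every function $\phi$ in the class satisfies $\hat{\mathbb E}\phi\le2\mathbb E\phi+\nu$ and $\mathbb E\phi\le2\hat{\mathbb E}\phi+\nu$.

(ii) For every probability measure $\mu$, the class has a $\nu$-net in $L^1(\mu)$ of size $(2/\nu)^{O(D)}$.

Moreover, for real-valued classes, adding a fixed function or composing with a monotone function does not increase pseudo-dimension. Pointwise maxima of two classes of pseudo-dimension at most $D$ have pseudo-dimension $O(D)$.

### 4.1 Pairwise Cancellation

Fix $\epsilon\in(0,1]$ and a finite set $\Pi$ of policies, and put $\eta=\epsilon/(180H)$. Let $\tau\ge\eta$ satisfy
$$\mathbb E^\pi\big[|G_h|\,\mathbf 1\{|G_h|>\tau\}\big]\le\eta\qquad\text{for all }h\text{ and }\pi\in\Pi. \tag{5}$$
For a bounded decomposition, $\tau=1$ works. If only $\mathbb E^\pi G_h^2\le1$ is known, $\tau=1/\eta$ works. Define the tail loss
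$$\omega(y)=\min\{|y|,2L\tau\}\,\mathbf 1\{|y|>\tau\}.$$

**Algorithm 1: Pairwise Cancellation**

1. Collect two batches of $n$ episodes from each $\pi\in\Pi$.
2. For each $\xi$ and $h$, find $\hat f_{\xi,h}\in\mathcal F_\xi$ whose residual $Z_{\xi,h}=R_h-\hat f_{\xi,h}(\xi(S_h))$ has average tail loss at most $3\eta$ on the first batch of every policy. Discard $\xi$ if this is impossible for some $h$.
3. For each $h$ and each unordered pair of survivors, apply Lemma 2 to $\hat f_{\xi,h}$ and $\hat f_{\zeta,h}$ with threshold $2\tau$. Call the results $u_{\xi\zeta,h}$ and $u_{\zeta\xi,h}$. Set $u_{\xi\xi,h}=0$.
4. Define the surrogate returns $Y_{\xi\zeta}=\sum_h\big([Z_{\xi,h}]_\tau+u_{\xi\zeta,h}(\xi(S_h))\big)$.
5. Using averages over the second batch, return
$$\hat\Delta(\pi,\pi')=\max_\xi\min_\zeta\big(\hat{\mathbb E}^\pi Y_{\xi\zeta}-\hat{\mathbb E}^{\pi'}Y_{\xi\zeta}\big).$$

**Theorem 2 (Scale-Free Policy Comparison).** Suppose $L<\infty$ and (5) holds. For some
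$$n=O\left(\frac{L^2\tau^2}{\eta^2}\log\frac{2H|\Pi||\Xi|}{\delta}+\frac{L\tau D}{\eta}\log\frac{2L\tau}{\eta}\right),$$
with probability at least $1-\delta$, all $\pi,\pi'\in\Pi$ satisfy $|\hat\Delta(\pi,\pi')-(J(\pi)-J(\pi'))|\le\epsilon$.

*Proof.* We show that both row $\xi^*$ and column $\xi^*$ of the matrix in step 5 are accurate.

*Regression.* The function $\omega$ is the maximum of two monotone functions, so the tail losses form a class of pseudo-dimension $O(D)$. Apply Fact 1(i) to $\omega/(2L\tau)$ with $\nu=\eta/(2L\tau)$, and take a union bound over $\xi,h,\pi$. By (5), $\mathbb E^\pi\omega(G_h)\le\eta$. So with probability $1-\delta/2$, the candidate $\xi^*$ survives and every survivor satisfies
$$\mathbb E^\pi\omega(Z_{\xi,h})\le7\eta. \tag{6}$$
Condition on a first batch for which this holds.

*The row.* Fix $h$ and drop it from the notation. We have $Z_{\xi^*}=G+w$, where $w=(f-\hat f_{\xi^*})(\xi^*(S))$. If $|Z_{\xi^*}|\le\tau$ and $|G|\le\tau$, then
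$$[Z_{\xi^*}]_\tau=[G]_\tau+[w]_{2\tau}.$$
Otherwise the two sides differ by at most $4\tau\le4\omega(Z_{\xi^*})+4\omega(G)$. Their expected absolute difference is therefore at most $32\eta$. Also $\mathbb E^\pi|G-[G]_\tau|\le\eta$.

Both $[w]_{2\tau}$ and $u_{\xi^*\zeta}(\xi^*(S))$ are functions of the true exogenous state. Hence there are constants $\kappa_\zeta$ with
$$|\mathbb E^\pi Y_{\xi^*\zeta}-J(\pi)-\kappa_\zeta|\le33H\eta\qquad\text{for all }\pi\in\Pi. \tag{7}$$

*The column.* The step-$h$ term of $Y_{\xi\zeta}-Y_{\zeta\xi}$ is
$$\big([Z_\xi]_\tau-[Z_\zeta]_\tau\big)+\big(u_{\xi\zeta}(\xi(S))-u_{\zeta\xi}(\zeta(S))\big).$$
Note that $\hat f_\xi(\xi(S))-\hat f_\zeta(\zeta(S))=Z_\zeta-Z_\xi$, and put $z=\max\{|Z_\xi|,|Z_\zeta|\}$. If $z\le\tau$, the term vanishes by (2). If $z>\tau$, then by (1) and the range of $u$ its absolute value is at most
$$2\tau+\min\{2z,2L\tau\}\le4\omega(z)\le4\omega(Z_\xi)+4\omega(Z_\zeta).$$
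By (6), $\mathbb E^\pi|Y_{\xi\zeta}-Y_{\zeta\xi}|\le56H\eta$. So (7) also holds for $Y_{\zeta\xi^*}$, with $89H\eta$ on the right.

*Sampling.* Each surrogate return lies in an interval of length $4HL\tau$. By Hoeffding's inequality, with probability $1-\delta/2$ every average used in row or column $\xi^*$ is within $H\eta$ of its mean. Each entry of that row and column is then within $180H\eta=\epsilon$ of $J(\pi)-J(\pi')$. The max–min of a matrix is at least the minimum of any row and at most the maximum of any column. ∎

This converts any learner that needs the decomposition into one that does not.

**Corollary 1 (Black-Box Reduction).** Suppose an algorithm that is told $\xi^*$ returns an $\epsilon$-optimal policy with probability $1-\delta$ after $N_0$ episodes, and (5) holds for all policies. Then, without being told $\xi^*$, one can find a $3\epsilon$-optimal policy with probability $1-2\delta$ after $|\Xi|(N_0+2n)$ episodes. Here $n$ is as in Theorem 2 with $|\Pi|=|\Xi|$.

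*Proof.* Run the algorithm for $N_0$ episodes with each candidate, and let $\Pi$ be the set of outputs. Fix $\pi_0\in\Pi$ and return a maximizer of $\hat\Delta(\cdot,\pi_0)$. ∎

### 4.2 A Matching Lower Bound for Every Family

**Theorem 3 (Interlacing Length Is Necessary).** Let $\xi,\zeta$ be any two maps, let $j\ge2$ be an integer with $2j-1\le L(\xi,\zeta)$, and let $H\ge2$ and $\epsilon\le(H-1)/27$. In each case below there are two MDPs with two actions, one $\xi$-decomposable and one $\zeta$-decomposable. The learner knows both and is placed in one of them.

(a) The decompositions are bounded. Finding an $\epsilon$-optimal policy with probability $3/4$ requires $\Omega(j^2H^2/\epsilon^2)$ episodes.

(b) The decompositions satisfy $\mathbb E^\pi G_h^2\le1$. The same task requires $\Omega(j^2H^4/\epsilon^4)$ episodes.

(c) The decompositions are bounded. For a given $T\ge j^2$, the expected regret over $T$ episodes is $\Omega(jH\sqrt T)$ in one of the two MDPs.

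*Proof.* Take a path with $2j-1$ edges. Reversing it if necessary, name its edges $b_1,c_1,b_2,\dots,c_{j-1},b_j$ so that
$$\xi(c_i)=\xi(b_i),\qquad\zeta(c_i)=\zeta(b_{i+1}).$$
Fix $\tau>0$ and $0<\alpha\le2/9$. In both MDPs, the reward is $2i\tau$ at $b_i$ and $(2i+1)\tau$ at $c_i$.

Set $f_\xi(\xi(b_i))=f_\zeta(\zeta(b_i))=2i\tau$. This is well defined because no vertex repeats. The endogenous reward is then $0$ at each $b_i$. At each $c_i$ it is $\tau$ in $M_\xi$ and $-\tau$ in $M_\zeta$. Extend $f_\xi$ and $f_\zeta$ by zero, and give all other states, which will be unreachable, zero endogenous reward.

Episodes start at $b_1$, and the state is frozen after the first transition. The first transition depends only on the action. Action 0 draws uniformly from $b_1,\dots,b_j$. To define action 1, let
$$w_i=\frac{\alpha\min\{i,j-i\}}{\lfloor j^2/4\rfloor},\qquad0\le i\le j.$$
These weights sum to $\alpha$. Since $\lfloor j^2/4\rfloor\ge2j^2/9$, they satisfy $w_i\le1/(2j)$ and $|w_i-w_{i-1}|\le9\alpha/(2j^2)$. Starting from the uniform law, action 1 moves mass $w_i$ to $c_i$. In $M_\xi$ the mass is taken from $b_i$, and in $M_\zeta$ it is taken from $b_{i+1}$.

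Thus $\xi$ is exogenous in $M_\xi$ and $\zeta$ is exogenous in $M_\zeta$. Relative to action 0, action 1 gains $\Delta=\alpha\tau(H-1)$ in $M_\xi$ and loses $\Delta$ in $M_\zeta$.

The two MDPs differ observably only in the probability of $b_i$ under action 1, which is $1/j-w_i$ or $1/j-w_{i-1}$. Bounding KL divergence by $\chi^2$ divergence, one episode contributes at most
$$\sum_{i=1}^j2j(w_i-w_{i-1})^2\le41\alpha^2/j^2 .$$

If $\Delta=3\epsilon$, no policy is $\epsilon$-optimal in both MDPs. Success with probability $3/4$ then requires total variation at least $1/2$ between the two laws of the data. The chain rule and Pinsker's inequality show that this takes at least $j^2/(82\alpha^2)$ episodes.

For (a), take $\tau=1/2$ and $\alpha=6\epsilon/(H-1)$, and move the constant $1/2$ from $f$ to $G$. For (b), take $\tau=(H-1)/(3\epsilon)$ and $\alpha=\tau^{-2}$.

For (c), take $\tau=1/2$ as in (a) and $\alpha=j/(10\sqrt T)$. The total variation stays below $1/2$, so in each episode the two probabilities of choosing the wrong action sum to at least $1/2$. One of the two expected regrets is at least $T\Delta/4$. ∎

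Estimating the difference between the two actions to within $\epsilon$ identifies the better one, so (a) and (b) match Theorem 2. If $L=\infty$, then $j$ is arbitrary. **A finite family therefore admits policy comparison at a cost independent of the exogenous scale if and only if $L(\Xi)<\infty$.**

## 5 An Online Algorithm with Scale-Free Regret

Corollary 1 explores separately for each candidate. With a model class, one exploration process can serve all of them.

Let the true MDP $M^*$ belong to a known class $\mathcal M$. Each $M\in\mathcal M$ has a bounded decomposition with its own map $\xi^M$. The transition models come from a finite set $\mathcal P$. For each $h$, the mean rewards $\{r_h^M\}$ have pseudo-dimension at most $D$, and they need not be bounded.

Let $C$ be a known bound on the *coverability* of $M^*$. This means that for each $h$ there is a probability measure $\mu_h$ such that, under every policy, the law of $(S_h,A_h)$ is at most $C\mu_h$. In variable selection with $m$ endogenous states, $C=m|\mathcal A|$ always works: take the law of $X_h$ times the uniform law on endogenous states and actions.

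Fix the number of episodes $T\ge3$. For a large enough universal constant $c$, put
$$\beta=c\big(\log|\mathcal P|+D\log(CHT/\delta)\big).$$
Let $p_h^M$ be the transition densities with respect to a common dominating kernel. Define the losses and confidence sets
$$\ell_{t,h}(M)=\sum_{i<t}\Big[-\tfrac12\log p_h^M(S^i_{h+1}\mid S^i_h,A^i_h)+\big(R^i_h-r_h^M(S^i_h,A^i_h)\big)^2\Big],$$
$$\mathcal C_t=\{M:\ \ell_{t,h}(M)\le\textstyle\inf_{M'}\ell_{t,h}(M')+\beta\text{ for all }h\}.$$

**Lemma 3 (Confidence Sets).** For any adaptive choice of policies $\pi_1,\dots,\pi_T$, the following hold together with probability at least $1-\delta$.

(i) $M^*\in\mathcal C_t$ for all $t\le T$.

(ii) Every $M\in\mathcal C_t$ satisfies $\sum_{i<t}\mathsf d_{\pi_i}(M^*,M)\le H\sqrt{6\beta(t-1)}$.

(iii) Every sequence $M_t\in\mathcal C_t$ satisfies $\sum_{t\le T}\mathsf d_{\pi_t}(M^*,M_t)\le5H\sqrt{C\beta T\log T}$.

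The proof is in Appendix A.

Ordinary optimism favors models with a large exogenous value, which says nothing about how to act. We choose the model in which the learner has so far suffered the most regret. The exogenous value cancels from this criterion.

**Algorithm 2: Largest Plausible Regret**

1. In episode 1, play any policy.
2. In episode $t\ge2$, choose $(M_t,\pi_t)$ with $M_t\in\mathcal C_t$ to maximize
$$J^M(\pi)-\frac1{t-1}\sum_{i<t}J^M(\pi_i).$$
3. Play $\pi_t$ and update the confidence set.

**Theorem 4 (Scale-Free Regret).** Suppose the conclusion of Theorem 1 holds with a constant $\Lambda\ge1$ for $M^*$ and every $M\in\mathcal M$. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\sum_{t\le T}\big(J(\pi^*)-J(\pi_t)\big)\le11\,\Lambda H^2\sqrt{C\beta T\log T}.$$

*Proof.* Work on the event of Lemma 3. For $t\ge2$, the pair $(M^*,\pi^*)$ is feasible, so
$$J(\pi^*)-\frac1{t-1}\sum_{i<t}J(\pi_i)\le J^{M_t}(\pi_t)-\frac1{t-1}\sum_{i<t}J^{M_t}(\pi_i).$$
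Apply Theorem 1 to each value on the right. The constant $\kappa$ cancels, and we obtain
$$J(\pi^*)-J(\pi_t)\le\Lambda H\Big(\mathsf d_{\pi_t}(M^*,M_t)+\frac1{t-1}\sum_{i<t}\mathsf d_{\pi_i}(M^*,M_t)\Big).$$
The first episode has regret at most $H$. By Lemma 3(ii) and (iii), the total is at most
$$H+\Lambda H^2\big(5\sqrt{C\beta T\log T}+2\sqrt{6\beta T}\big),$$
which implies the claim. ∎

**Corollary 2 (Variable Selection).** Suppose every $\xi^M$ is a coordinate projection. Theorem 4 holds with $\Lambda=4m+1$ if $M^*$ has $m$ endogenous states. It holds with $\Lambda=3$ if $M^*$ has no synchronic edge, even when the variables are continuous.

*Proof.* Combine Theorem 1 and Lemma 1. ∎

The algorithm does not use $\Lambda$, so it adapts to whichever case holds. With no exogenous reward at all, the usual simulation lemma gives the same bound with $\Lambda=1$.

The factor $m$ cannot be improved. By Lemma 1, Theorem 3(c) applies with $j=m$. Its instances have $|\mathcal M|=2$ and $C\le4$, since each step has two possible state laws and two actions.

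## 6 Linear Unmixing

For linear projections $L=\infty$. The next theorem shows that here the exogenous scale matters even with linear Gaussian dynamics and independent latent components.

**Theorem 5 (Unmixing Is Not Free).** Let $d\ge2$, $\sigma>0$ and $\epsilon\le1/10$. There is a class of $2^{d-1}$ MDPs on $\mathbb R^d$ with $H=2$, bounded decompositions, linear $\xi$ and $f$, and returns that are Gaussian with variance $\sigma^2$ given the action. On this class, finding an $\epsilon$-optimal policy with probability $3/4$ requires more than $(d-1)^2\sigma^2/(400\epsilon^2)$ episodes.

*Proof.* Put $k=d-1$ and $\lambda=5\epsilon/k$. Actions $a$ and model indices $v$ range over $\{\pm1\}^k$. The episode starts at $0$ with reward $0$. In model $v$, action $a$ leads to the state
$$(y,e)=\big(X+\lambda\langle v,a\rangle/\sigma,\ a\big),\qquad X\sim\mathcal N(0,1),$$
with reward $\sigma y+1/2$.

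The linear map $\xi_v(y,e)=y-\lambda\langle v,e\rangle/\sigma$ recovers $X$ and is exogenous. With $f(x)=\sigma x$, the endogenous reward is $1/2+\lambda\langle v,e\rangle\in[0,1]$. At unreachable states, clip the endogenous reward to $[0,1]$. An action loses $2\lambda$ for each coordinate in which it differs from $v$.

For models differing in one coordinate, $N$ episodes give KL divergence $2N\lambda^2/\sigma^2$. If $N\le\sigma^2/(16\lambda^2)$, their total variation is at most $1/4$. For uniformly random $v$, each coordinate of an action drawn from the output policy is then wrong with probability at least $3/8$.

A successful learner has an expected fraction of wrong coordinates at most $1/4+\epsilon/(2\lambda k)=0.35$. This is a contradiction. ∎

Discovery is still worthwhile, because the cost of the exogenous noise can be separated from the cost of exploration.

**Theorem 6 (Exogenous Noise Is Paid for Once).** In the setting of Section 5, suppose that
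$$f_h^M(\xi^M(s))=\langle\theta^M,\phi_h(s)\rangle$$
for known features $\phi_h:\mathcal S\to\mathbb R^p$, with the $\theta^M$ in a bounded set of any radius. Suppose that under every policy the centered return in $M^*$ is $\sigma$-sub-Gaussian. For $\epsilon\le1$, an $\epsilon$-optimal policy can be found with probability $1-2\delta$ in
$$\tilde O\left(\frac{p^5H^6C(\log|\mathcal P|+D)}{\epsilon^2}\right)+O\left(\frac{\sigma^2p\,(p+\log(1/\delta))}{\epsilon^2}\right)$$
episodes. The first term, including its logarithms, depends on neither $\sigma$ nor the radius.

*Proof.* The first phase reduces the uncertainty about $J$ to $p+2$ numbers. The second estimates those numbers from raw returns.

*Phase 1.* For $T$ episodes, play the policy that maximizes $\mathsf d_\pi(M,M')$ over $\pi$ and $M,M'\in\mathcal C_t$. The triangle inequality for $\rho$ and (3) give
$$\mathsf d_\pi(M,M')\le H\,\mathsf d_\pi(M^*,M)+\mathsf d_\pi(M^*,M').$$
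Let $\mathcal C$ be the confidence set for which the maximum was smallest. By Lemma 3, $M^*\in\mathcal C$, and for all $\pi$ and all $M,M'\in\mathcal C$,
$$\mathsf d_\pi(M,M')\le\eta:=10H^2\sqrt{C\beta\log T/T}.$$

Fix $M_0\in\mathcal C$, and let $k\le p$ be the dimension of the span of the vectors $\theta^M-\theta^{M_0}$, $M\in\mathcal C$. Choose $M_1,\dots,M_k\in\mathcal C$ whose vectors have at least half the largest possible absolute determinant in this span. By Cramer's rule, there are coefficients with
$$\theta^{M^*}=\sum_{i=0}^kc_i\theta^{M_i},\qquad\sum_{i=0}^kc_i=1,\qquad\|c\|_1\le4p+1 .$$
The exogenous rewards cancel in this combination, so
$$g_h^*-\sum_ic_ig_h^{M_i}=\sum_ic_i\big(r_h^*-r_h^{M_i}\big).$$
If every reward difference is at most $1$, we bound the right side. Otherwise some $\rho_h^{M^*,M_i}$ equals $1$, and we bound the left side. In both cases the absolute value is at most $(1+\|c\|_1)\sum_i\rho_h^{M^*,M_i}$.

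Take expectations in $M^*$, sum over $h$, and use (3) to evaluate each $g^{M_i}$ in $M_i$. For some constant $\kappa$ and all $\pi$,
$$\Big|J(\pi)-\kappa-\sum_ic_iJ^{M_i}(\pi)\Big|\le\epsilon':=(4p+2)(p+1+H)\eta. \tag{8}$$

*Phase 2.* By (8), $J$ is within $\epsilon'$ of a linear function of the known features
$$\psi(\pi)=(1,J^{M_0}(\pi),\dots,J^{M_k}(\pi)).$$
These form a bounded set. We work in their span, of dimension $q\le p+2$.

Apply the theorem of Kiefer and Wolfowitz (1960) to the closure of this set. It gives a distribution on at most $q^2+1$ policies whose second moment matrix $\Sigma$ satisfies $\psi(\pi)^\top\Sigma^{-1}\psi(\pi)\le2q$ for every $\pi$. For $N\ge q^2+1$, run each policy of weight $w$ for $\lceil Nw\rceil$ episodes. This takes at most $2N$ episodes. Fit the returns by least squares.

Let $\Psi$ be the design matrix and $V=\Psi^\top\Psi\succeq N\Sigma$. Let $b$ and $z$ be the vectors of approximation errors and return noise. At every policy, the fitted value differs from $J$ by at most
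$$\epsilon'+\sqrt{2q/N}\,\big\|V^{-1/2}\Psi^\top(b+z)\big\|_2 .$$
The matrix $V^{-1/2}\Psi^\top$ has orthonormal rows. So $b$ contributes at most $\sqrt{2N}\epsilon'$ to the norm. The image of $z$ is a $\sigma$-sub-Gaussian vector in $\mathbb R^q$, and with probability $1-\delta$ its norm is $O(\sigma\sqrt{q+\log(1/\delta)})$. The uniform error is therefore
$$O\Big(\sqrt p\,\epsilon'+\sigma\sqrt{p(p+\log(1/\delta))/N}\Big).$$
Choose $T$ and $N$ to make this at most $\epsilon/2$, and return the policy with the largest fitted value. ∎

For linear unmixing with a linear exogenous reward, take $\phi_h(s)=s$ and $p=d$. In Theorem 5, the quantities $C$, $|\mathcal P|$ and $D$ are bounded independently of $\sigma$. At constant confidence, the worst-case coefficient of $\sigma^2/\epsilon^2$ is therefore $\Theta(d^2)$.

## 7 Discussion

### 7.1 When Can Discovery Match the Oracle?

In variable selection without synchronic edges, an arbitrarily large exogenous reward changes the regret bound by only a factor of three. A weakly endogenous variable may go undetected, but Theorem 1 shows that the mistake is harmless once the model also fits the reward. With synchronic edges, the cost depends on the number of endogenous states and still not on the exogenous scale.

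### 7.2 Does the Endogenous Variance Determine the Cost?

It does for a learner that is given the endogenous reward. It does not for one that must discover it. By Theorems 2 and 3, weakening boundedness to a second moment bound changes the optimal rate from $\epsilon^{-2}$ to $\epsilon^{-4}$. This happens with two candidates and two binary variables.

### 7.3 What Does Linear Unmixing Gain?

Linear unmixing searches a richer family than variable selection, and this makes a uniform match with the oracle impossible. It can still give a large speedup. A learner that treats the exogenous reward as unstructured noise needs order $|\mathcal A|\sigma^2/\epsilon^2$ episodes even in a bandit. In Theorem 6, the coefficient of $\sigma^2$ does not depend on the number of actions, the coverability or the complexity of the model class.

## 8 Limitations

Our guarantees concern samples. Algorithm 1 enumerates pairs of candidates, and the algorithms of Sections 5 and 6 optimize over confidence sets. We make no claim of computational efficiency and report no experiments.

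The exogenous reward must belong to a known class. Any part outside that class, including its random noise, counts toward $G_h$. Sections 5 and 6 also require a finite class of transition models that covers the exogenous dynamics. Corollary 1 avoids this requirement but pays a factor $|\Xi|$.

The powers of $H$ in Theorem 4 and the first term of Theorem 6 are not optimized. We show that the factor $\Lambda$ in Theorem 4 is necessary at constant coverability, but not that $\Lambda\sqrt C$ is optimal when both are large.

## 9 Concluding Remarks

The cost of discovering an exogenous reward depends on how the candidate decompositions overlap. When their interlacing length is finite, the large parts of competing explanations cancel, and learning is independent of the exogenous scale. When it is infinite, no method achieves this without further assumptions. Variable selection with finitely many endogenous states falls in the first case. Linear unmixing falls in the second, although for linear exogenous rewards the noise adds only a one-time cost. Finding efficient algorithms with these guarantees remains open.

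## Appendix A: Proof of Lemma 3

Fix $h$ and put $\delta'=\delta/(3H)$. Write $z_i=(S_h^i,A_h^i)$ and $\varepsilon_i=R_h^i-r_h^*(z_i)$. Given $z_i$, the noise $\varepsilon_i$ has mean zero and lies in an interval of length one.

**A supermartingale.** Take a transition model $P\in\mathcal P$ with density $p$ and a function $x$ with values in $[-2,2]$. Put $\rho=\max\{\mathrm{TV}(P_h,P_h^*),\min\{1,|x|\}\}$ and
$$W_t(P,x)=\sum_{i<t}\Big[\tfrac12\log\frac{p}{p^*}(S^i_{h+1}\mid z_i)+2\varepsilon_ix(z_i)-x(z_i)^2+\tfrac13\mathbb E^{\pi_i}\rho^2\Big].$$
Condition on $z_i$. The Hellinger affinity satisfies $\mathbb E\sqrt{p/p^*}\le1-\mathrm{TV}^2/2$. Hoeffding's lemma gives
$$\mathbb Ee^{2\varepsilon_ix-x^2}\le e^{-x^2/2}\le1-\min\{1,x^2\}/3 .$$
The reward and next state are conditionally independent, so the expectation of the product is at most $1-\rho^2/3$. Averaging over $z_i$ shows that $e^{W_t}$ is a supermartingale.

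**Uniformity over rewards.** Let $x_M=[r_h^M-r_h^*]_2$. These functions have pseudo-dimension at most $D$. Put $K=\lceil C\log(T/\delta')\rceil$ and $N=KT$. By Fact 1(ii), they have a $(1/N)$-net $\mathcal N$ in $L^1(\mu_h)$ with $\log|\mathcal N|=O(D\log N)$. By Ville's inequality, with probability $1-\delta'$,
$$W_t(P,x)\le\log(|\mathcal P||\mathcal N|/\delta')\qquad\text{for all }t,\ P\in\mathcal P,\ x\in\mathcal N .$$

To pass from the net to the whole class, we use the coupling of Haghtalab et al. (2021). Given the past, $z_i$ has a density $q_i\le C$ with respect to $\mu_h$. Draw $K$ fresh points from $\mu_h$, accept each with probability $q_i/C$, and let $z_i$ be the first accepted point. If none is accepted, draw $z_i$ directly. Generate the rest of the episode from its conditional law. This preserves the law of the data. With probability at least $1-T(1-1/C)^K\ge1-\delta'$, the points $z_1,\dots,z_T$ are a subsample of $N$ i.i.d. points from $\mu_h$.

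For each $x\in\mathcal N$, apply Fact 1(i) to those $N$ points and the class $\{|x_M-x|/4\}$, and take a union bound. Outside a further event of probability $\delta'$, every $M$ and its nearest net point $x$ satisfy
$$\sum_{i\le T}|x_M-x|(z_i)=O\big(D\log N+\log(1/\delta')\big).$$
Also $\sum_{i\le T}\mathbb E^{\pi_i}|x_M-x|\le TC/N\le1$. On $[-2,2]$, the function $2\varepsilon_ix-x^2$ is 6-Lipschitz in $x$, and $\rho^2$ is 2-Lipschitz in $x$. Hence $W_t(P^M,x_M)\le\beta$ for all $M$ and $t\le T$.

Since $|\varepsilon_i|\le1$, clipping $x$ to $[-2,2]$ can only increase $2\varepsilon_ix-x^2$, and it leaves $\rho$ unchanged. A union bound over $h$ now gives, with probability $1-\delta$, for all $M$, $h$ and $t\le T$,
$$\ell_{t,h}(M^*)-\ell_{t,h}(M)+\frac13\sum_{i<t}\mathbb E^{\pi_i}\big(\rho_h^{M^*,M}\big)^2\le\beta .$$
This proves (i). For $M\in\mathcal C_t$ it gives
$$\sum_{i<t}\mathbb E^{\pi_i}\big(\rho_h^{M^*,M}\big)^2\le6\beta, \tag{9}$$
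and (ii) follows by Cauchy–Schwarz.

**Coverability.** For (iii), put $\rho_t=\rho_h^{M^*,M_t}$ and $Q_t=\sum_{i<t}q_i$. Split $\sum_t\int q_t\rho_t\,d\mu_h$ according to whether $Q_t<C$.

At each point, the terms $q_t$ with $Q_t<C$ sum to at most $2C$. This part therefore contributes at most $\min\{2C,T\}\le\sqrt{2CT}$.

Where $Q_t\ge C$, we have $q_t/Q_t\le1$, so $q_t^2/Q_t\le2C\log(Q_{t+1}/Q_t)$. These terms telescope to at most $2C\log T$. By Cauchy–Schwarz and (9), this part contributes at most
$$\sqrt{2C\log T}\,\Big(\sum_t\int Q_t\rho_t^2\,d\mu_h\Big)^{1/2}\le\sqrt{12C\beta T\log T}.$$
Adding the two parts and summing over $h$ proves (iii). ∎
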